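# Learning Regular Languages from Samples in Time Subexponential in the Size of their Syntactic Monoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Dieck and Verwer proposed syntactic monoids as a target for passive learning, hoping that a model which reads a trace outwards from any position is easier to learn than an automaton. We determine how much easier it is. Every regular language whose syntactic monoid has at most $N$ elements can be learned from random traces of length at most $m$, under any distribution, in time $2^{O(\sqrt N\log^{5/2}N\log^2m)}$. The bound also holds with noisy labels, with positive traces alone, and for probabilistic automata whose transition monoid has $N$ elements. Up to logarithmic factors, the square root is optimal. This is unconditional for statistical queries and for positive data, and rests on cryptographic conjectures for unrestricted learners. The algorithms follow from a structure theorem: the value of any word in any $N$-element monoid has a certificate of about $\sqrt N$ bits. We build it by growing an interfix in whichever direction is cheaper.

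## 1. Introduction

A deterministic finite automaton (**DFA**) classifies the prefixes of a trace, whereas a syntactic monoid classifies all of its interfixes (factors). Dieck and Verwer (2023) suggested that a learner could profit from this, since a pattern can then be picked up wherever it begins. They adapted state merging to monoids and gave a guarantee in the limit. They left open whether monoids offer a real advantage, and how it should be weighed against their larger size.

Suppose that the target has a syntactic monoid with at most $N$ elements. Exhaustive search learns it in time $2^{O(N\log N)}$, and we know of no better earlier bound for arbitrary distributions. A better enumeration would gain little. For $N=2^{d+1}$, each of the $2^{N-1}$ subsets of $\{0,1\}^{\le d}$ is a possible target.

We show that the right exponent is nevertheless $\sqrt N$. A monoid can hold about $N$ bits of information, but about $\sqrt N$ bits suffice to certify the value of any one trace. If extending an interfix to the left and extending it to the right were both more expensive than this, the combinations of the two would require more than $N$ elements. A **DFA** has no such constraint, and in the models where our bound is tight, learning $N$-state **DFA**s costs $2^{\Omega(N)}$.

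After reviewing related work and fixing notation, we present a generic learner that takes a family of languages as input. We then construct a small family that serves all $N$-element monoids at once. Finally, we derive upper and lower bounds for labelled and for positive data. Throughout, $\tilde O$ hides powers of $\log N$ and $\log m$, where $m$ bounds the trace length.

The paper contributes the following:

- Proving that a single explicit family of $2^{\tilde O(\sqrt N)}$ regular languages certifies the value of every trace in every monoid with at most $N$ elements (Theorem 11).
- Learning all languages of such monoids in time $2^{\tilde O(\sqrt N)}$ under any distribution, from labelled, noisy or only positive traces (Theorems 14 and 16).
- Learning probabilistic automata within the same bound, with no assumption on how distinguishable their states are (Theorem 17).
- Giving matching lower bounds, which place the worst-case break-even point between an $n$-state **DFA** and its monoid at $N\approx n^2$ (Theorems 15 and 16, Section 5).

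### 1.1. Related Work

Regular languages can be learned in polynomial time from queries (Angluin, 1987) or from samples containing a characteristic set (Oncina and García, 1992). From random examples this is impossible under cryptographic assumptions (Kearns and Valiant, 1994). Guarantees for probabilistic automata usually depend on the distinguishability of states (Clark and Thollard, 2004). Algebraic work on learning includes query learning of finite algebras (Urbat and Schröder, 2020) and learning programs over a fixed monoid (Gavaldà et al., 2006).

The closest structural results concern straight-line programs. Stober et al. (2026) show that every element of an $N$-element semigroup has a program of length $O(\sqrt N)$, matching a lower bound of Fleischer (2019). Their proof compresses one well-chosen word for each element by merging adjacent pairs, as in Re-Pair (Larsson and Moffat, 2000). We also merge pairs greedily. A learner cannot choose its words, however, so our certificates must cover every word, including incompressible words much longer than $\sqrt N$.

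The learning rules we apply to the certificates are known: elimination (Valiant, 1984) and prediction with specialists (Freund et al., 1997). The lower bounds adapt classical arguments based on parities (Blum et al., 1994), branching programs (Barrington, 1989) and combination locks (Moore, 1956).

## 2. Definitions and Notation

The alphabet $\Sigma$ is fixed, and constants may depend on it. We write $\Sigma^{\le m}$ for the words of length at most $m$, take $\log$ to base 2, and assume $N,m\ge2$.

**Definition 1 (Syntactic Monoid)** *For $L\subseteq\Sigma^*$, let $u\equiv_Lv$ if $xuy\in L\iff xvy\in L$ for all words $x,y$. The syntactic monoid of $L$ is $\Sigma^*/{\equiv_L}$, and the quotient map is its syntactic morphism.*

Membership in $L$ depends only on the value of the syntactic morphism. In what follows, $\varphi:\Sigma^*\to M$ is any morphism to a monoid with at most $N$ elements. Replacing $M$ by the image, we take $\varphi$ to be surjective.

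**Definition 2 (Green's Relations)** *Elements $x,y\in M$ are $\mathcal R$-equivalent if $xM=yM$, $\mathcal L$-equivalent if $Mx=My$, and $\mathcal J$-equivalent if $MxM=MyM$. They are $\mathcal H$-equivalent if they are both $\mathcal R$- and $\mathcal L$-equivalent.*

We use three standard facts about finite monoids (Rhodes and Steinberg, 2009, Appendix A), together with their left-right duals.

- **(G1)** If $x$ and $xy$ are $\mathcal J$-equivalent, they are $\mathcal R$-equivalent.
- **(G2)** Within a $\mathcal J$-class $J$, every $\mathcal R$-class meets every $\mathcal L$-class in an $\mathcal H$-class, and these all have the same size $g$. If $J$ has $a$ $\mathcal R$-classes and $b$ $\mathcal L$-classes, then $|J|=abg$.
- **(G3)** If $y=lx$ and $x=l'y$, then left multiplication by $l$ and by $l'$ are mutually inverse bijections between the $\mathcal R$-classes of $x$ and $y$.

Number the $\mathcal J$-classes $0,1,2,\dots$ in order of non-increasing $|MxM|$, and let $h(x)<N$ be the number of the class of $x$. Then

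$$h(\varphi(u))\le h(\varphi(w))\quad\text{whenever $u$ is an interfix of $w$.}\tag{1}$$

**Definition 3 (Cayley Automata)** *For $X\subseteq M$, the partial deterministic automaton $A_r(X)$ has state set $X$ and reads words from left to right. On the letter $c$ it moves from $x$ to $x\varphi(c)$, provided this element lies in $X$. The automaton $A_l(X)$ reads from right to left and moves from $x$ to $\varphi(c)x$ under the same proviso.*

**Definition 4 (Learning from Samples)** *The learner knows $N,m,\varepsilon,\delta$. The target $L$ has a syntactic monoid with at most $N$ elements, and traces are drawn independently from an unknown distribution $D$ on $\Sigma^{\le m}$. With probability at least $1-\delta$, the learner must output a hypothesis $H\subseteq\Sigma^{\le m}$ with $D(H\triangle L)\le\varepsilon$. Any representation of $H$ is allowed, and time bounds include evaluating it on a trace. We consider four kinds of data.*

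- ***Labelled:*** *each trace comes with its label.*
- ***Noisy:*** *each label is flipped independently with a known probability $\eta<1/2$.*
- ***Statistical queries:*** *the learner only obtains probabilities of events about a labelled trace, up to an additive tolerance.*
- ***Positive:*** *$D$ is supported on $L$, and success also requires $H\subseteq L$.*

## 3. Elimination algorithm

Algorithm 1 is a generic learner. It rejects a trace if the trace belongs to some language of a given family in which no positive example has appeared.

> **Algorithm 1:** Learning by elimination
>
> **Input:** A finite family $\mathcal F$ of languages and a set $S$ of positive traces.
> **Output:** A hypothesis $H$.
>
> 1. Delete from $\mathcal F$ every language that meets $S$.
> 2. Return the set of words in $\Sigma^{\le m}$ that lie in no remaining language.

It is correct for every target if the family has the following property.

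**Definition 5 (Universal Family)** *A language is $\varphi$-**homogeneous** if $\varphi$ is constant on it. A family $\mathcal F$ is $(N,m)$-**universal** if, for every morphism $\varphi$ to a monoid with at most $N$ elements, every $w\in\Sigma^{\le m}$ lies in some $\varphi$-homogeneous member of $\mathcal F$.*

**Lemma 6** *Let $\mathcal F$ be $(N,m)$-universal with at most $T$ members. Draw at least $(T/\varepsilon)\ln(T/\delta)$ traces from $D$, and let $S$ consist of the positive ones. Then Algorithm 1 always returns $H\subseteq L$, and $D(L\setminus H)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof** Apply Definition 5 to the syntactic morphism. Each $w\in\Sigma^{\le m}\setminus L$ lies in a member disjoint from $L$. That member is never deleted, so $w\notin H$.

A member $F$ with $D(F\cap L)>\varepsilon/T$ survives $r$ traces with probability at most $e^{-r\varepsilon/T}\le\delta/T$. With probability at least $1-\delta$, no such member survives. The survivors then contain positive traces of total probability at most $\varepsilon$. ■

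Two universal families are evident: the $2^{O(m)}$ singletons, and the $2^{O(N\log N)}$ languages of $N$-state **DFA**s. We now construct a much smaller one.

### 3.1. Interfix Certificates

A certificate cuts a word into a few blocks and checks each block with an automaton. Many blocks may share one automaton, which is written down only once.

**Definition 7 (Certificate)** *A **certificate** consists of a list of partial deterministic automata, each with at most $N$ states and a reading direction, and a sequence of **blocks**. A block is one of the following:*

- *a letter $c$, with language $\{c\}$;*
- *an automaton from the list together with two states $x,x'$. Its language is the set of words that lead from $x$ to $x'$ when read in the direction of that automaton.*

*The language $L(C)$ of a certificate $C$ is the concatenation of the languages of its blocks.*

Our automata will come from two kinds of subsets of $M$.

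**Definition 8 (Pieces and Prices)** *Let $\ell=\lceil\log N\rceil+1$. A **piece** $X$ has a right price $p_r(X)$ and a left price $p_l(X)$, and is one of the following.*

- *A $\mathcal J$-class $J$. With $a,b,g$ as in (G2), its prices are $p_r(J)=b\sqrt g$ and $p_l(J)=a\sqrt g$.*
- *A nonempty **slab** $B_{e,q}=\{x\in M: q2^e\le h(x)<(q+2)2^e\}$, for integers $0\le e<\ell$ and $q\ge0$. Both of its prices are $|B_{e,q}|$.*

Pieces with different names count as different pieces, even if they are equal as sets. All prices are at least 1. For each $e$, an element lies in at most two slabs. Hence

$$\sum_Jp_l(J)\,p_r(J)\le N\qquad\text{and}\qquad\sum_{e,q}|B_{e,q}|\le2\ell N.\tag{2}$$

The price of a piece bounds the cost of writing it down.

**Lemma 9 (Encoding a Piece)** *There is a binary code for automata with at most $N$ states, decodable in time polynomial in $N$ and the code length, with the following property. For each piece $X$, some automaton with a code of $O(p_r(X)\log^2N)$ bits has all nonempty block languages of $A_r(X)$ among its own block languages. The same holds for $A_l(X)$ and $p_l(X)$.*

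For a slab, the transition table suffices. For a $\mathcal J$-class we use its symmetries. The proof is in Appendix A.

We call a certificate **built from pieces** if each of its automata is some $A_r(X)$ or $A_l(X)$ for a piece $X$. Its **price** is the sum of the corresponding prices. Set

$$K=\left\lceil\sqrt{(8\ell+1)N}\,\right\rceil .$$

The next lemma is the main step. Wherever a word is cut, one of the two sides is cheap to certify once the value of the other is known.

**Lemma 10 (One Side is Cheap)** *Let $u,v$ be nonempty words with $|uv|\le m$. There is a certificate $C$ built from pieces, with price at most $6K\ln m$ and fewer than $2K$ blocks, such that one of the following holds:*

- *$v\in L(C)$, and $\varphi(uv')=\varphi(uv)$ for all $v'\in L(C)$;*
- *$u\in L(C)$, and $\varphi(u'v)=\varphi(uv)$ for all $u'\in L(C)$.*

**Proof**

*Covering.* Write $v=v'yv''$. We say that a piece $X$ **covers** this occurrence of $y$ if, for some suffix $\bar u$ of $u$, both $\varphi(\bar uv')$ and $\varphi(\bar uv'y)$ lie in $X$.

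Every piece is the preimage of an interval under $h$. By (1), the word $y$ therefore labels a path between these two states that stays in $A_r(X)$. The block given by the two states thus contains $y$. Every word $y'$ in this block satisfies $\varphi(\bar uv'y')=\varphi(\bar uv'y)$. Multiplying on the left by the rest of $u$ gives

$$\varphi(uv')\,\varphi(y')=\varphi(uv'y).\tag{3}$$

Dually, for $u=u''yu'$, the piece $X$ covers this occurrence of $y$ if $\varphi(u'\bar v)$ and $\varphi(yu'\bar v)$ lie in $X$ for some prefix $\bar v$ of $v$. The corresponding block uses $A_l(X)$.

We maintain a factorisation of $u$ into $s$ segments and one of $v$ into $t$ segments. Each segment is either a letter or is covered by a piece that has been bought for its side. Pieces are bought for $u$ at their left price and for $v$ at their right price. Initially all segments are letters and nothing has been bought.

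*Finding a piece worth its price.* Suppose $s,t\ge2K$, and put $s'=\lfloor s/2\rfloor$ and $t'=\lfloor t/2\rfloor$. Both are at least $K$. For $0\le i\le s'$, let $u_i$ consist of the last $2i$ segments of $u$. For $0\le j\le t'$, let $v_j$ consist of the first $2j$ segments of $v$. **Left pair** $i$ is the pair of segments that extends $u_i$ to $u_{i+1}$. **Right pair** $j$ is the pair that extends $v_j$ to $v_{j+1}$.

Regard each pair as a single interfix, and let $c_l(X)$ and $c_r(X)$ count the left and right pairs covered by $X$. We claim that some piece satisfies

$$c_l(X)\ge\frac{p_l(X)\,s'}{K}\qquad\text{or}\qquad c_r(X)\ge\frac{p_r(X)\,t'}{K}.\tag{4}$$

Assume that none does. Put $h_{i,j}=h(\varphi(u_iv_j))$, which is non-decreasing in both indices by (1). For each of the $s't'$ **cells** $(i,j)$ with $0\le i<s'$ and $0\le j<t'$, let

$$\Delta=\max\{h_{i+1,j}-h_{i,j},\;h_{i,j+1}-h_{i,j}\}.$$

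We count the cells in three groups.

- **Cells with $\Delta=0$.** The $\mathcal J$-class numbered $h_{i,j}$ covers both left pair $i$ and right pair $j$. By our assumption and (2), the number of such cells is at most
$$\sum_Jc_l(J)\,c_r(J)<\frac{N}{K^2}\,s't'.$$

- **Cells with $\Delta=h_{i+1,j}-h_{i,j}>0$.** Choose $e$ with $2^{e-1}<\Delta\le2^e$, so that $0\le e<\ell$, and let $q=\lfloor h_{i,j}/2^e\rfloor$. Since $h_{i,j+1}-h_{i,j}\le\Delta$, the slab $B_{e,q}$ covers *right* pair $j$. Charge the cell to the triple $(e,q,j)$.

  At most two cells are charged to one triple. Indeed, three such cells with $i_1<i_2<i_3$ would give $h_{i_3,j}-h_{i_1,j}>2\cdot2^{e-1}$, although both numbers lie in $[q2^e,(q+1)2^e)$. By our assumption, (2) and $s'\ge K$, the number of cells in this group is at most
$$2\sum_{e,q}c_r(B_{e,q})<\frac{4\ell N}{K}\,t'\le\frac{4\ell N}{K^2}\,s't'.$$

- **Cells with $\Delta=h_{i,j+1}-h_{i,j}>0$.** Exchanging left and right gives the same bound.

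Every cell is in at least one group. Thus $s't'<(8\ell+1)N\,s't'/K^2\le s't'$, a contradiction. This proves (4).

*Merging.* While $s,t\ge2K$, choose a piece satisfying (4). Suppose that it satisfies the second inequality; the first is handled symmetrically. Buy it for $v$, and merge every right pair that it covers into one segment. Since $t'\ge t/3$, the number $t$ falls by at least $p_r(X)\,t/(3K)$. Hence $\ln(st)$ falls by at least $p_r(X)/(3K)$.

The quantity $\ln(st)$ starts at no more than $2\ln m$ and never becomes negative. So the process stops, and the total price paid is at most $6K\ln m$.

*The certificate.* When the process stops, one side has fewer than $2K$ segments. Suppose that it is $v=y_1\cdots y_t$. Let $C$ list the automata of the pieces bought for $v$, with one block for each segment. Then $v\in L(C)$. If $y_j'$ lies in the $j$-th block for every $j$, then (3), which is trivial for letter blocks, gives by induction

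$$\varphi(uy_1'\cdots y_j')=\varphi(uy_1\cdots y_j)\qquad(1\le j\le t).$$

This is the first alternative. If the side with few segments is $u$, the dual argument gives the second. ■

After one side has been certified, only the other side remains to be evaluated. Repeated halving therefore costs just a logarithmic factor.

**Theorem 11 (Square-Root Certificates)** *For all $N,m\ge2$ there is an $(N,m)$-universal family $\mathcal F_{N,m}$ with at most*

$$T=2^{O(\sqrt N\,\log^{5/2}N\,\log^2m)}$$

*members. Each member is given by a nondeterministic automaton of size polynomial in $N$ and $\log m$, and the family can be listed in time polynomial in $T$.*

**Proof** Fix $\varphi$. We show by induction on $k$ that every $w\in\Sigma^{\le m}$ with $|w|\le2^k$ has a certificate $C$ built from pieces such that:

- $w\in L(C)$, and $L(C)$ is $\varphi$-homogeneous;
- $C$ has price at most $6kK\ln m$ and at most $2kK+1$ blocks.

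For $k=0$, use one letter block, or no block if $w$ is empty. For the inductive step we may assume $|w|\ge2$. Write $w=uv$ with $u,v$ nonempty and of length at most $2^{k-1}$, and apply Lemma 10.

Suppose that the first alternative holds, with certificate $C_v$. By induction, $u$ has a homogeneous certificate $C_u$. Let $C$ be $C_u$ followed by $C_v$. Then $w\in L(C)$, and for all $u'\in L(C_u)$ and $v'\in L(C_v)$,

$$\varphi(u'v')=\varphi(u)\varphi(v')=\varphi(uv).$$

Prices and block counts add, so the bounds hold. The second alternative is symmetric.

Now take $k=\lceil\log m\rceil$. Replace each automaton by the one from Lemma 9, keeping the block languages unchanged. The automata take $O(K\log^2N\log^2m)$ bits in total. There are $O(K\log^2m)$ of them, so each of the $O(K\log m)$ blocks takes $O(\log(Nm))$ bits. The whole certificate thus has a code of at most

$$\beta=O(\sqrt N\log^{5/2}N\log^2m)$$

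bits, where $\beta$ depends on neither $\varphi$ nor $w$.

Let $\mathcal F_{N,m}$ consist of the languages of *all* certificates with a code of at most $\beta$ bits, and put $T=2^{\beta+1}$. We have shown that this family is universal. To list it, decode every bit string of length at most $\beta$, discard the malformed ones, and concatenate one copy of the relevant automaton for each block. ■

Read from the base of the induction upwards, this proof starts at one letter of the trace and extends it to the left or right until the whole trace is reached. The starting position and the directions depend on both the trace and the monoid. The learner need not find them, because the family includes all choices.

#### 3.1.1. Learning from Frequencies

Algorithm 1 deletes a language on the evidence of one trace, which is unsuitable when labels are random. Algorithm 2 instead keeps label frequencies for each member of the family. It combines them by the specialist rule of Freund et al. (1997).

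> **Algorithm 2:** Prediction from frequencies
>
> **Input:** The family $\mathcal F_{N,m}$, a finite label set $Y$, and a bound $r$ on the number of rounds.
> **Output:** In each round, a distribution $P$ on $Y$.
>
> Give each member $F$ the weight $\omega_F=1$ and counters $n_{F,y}=0$ for $y\in Y$. In each round:
>
> 1. Receive $x\in\Sigma^{\le m}$. Call $F$ *awake* if $x\in F$.
> 2. For awake $F$, let $Q_F(y)=(n_{F,y}+1)/(|Y|+\sum_zn_{F,z})$.
> 3. Output $P=\sum\omega_FQ_F/\sum\omega_F$, summing over awake $F$.
> 4. Receive a label $y$. For awake $F$, multiply $\omega_F$ by $Q_F(y)/P(y)$ and increment $n_{F,y}$.

Each updated weight is rounded down in floating point, losing a factor of at most $e^{1/r}$. The running time is then polynomial in $T$ and $r$.

**Lemma 12** *Let $f$ assign a distribution on $Y$ to each element of $M$. Suppose that in round $t$, conditionally on the past and on $x_t$, the label has distribution $f(\varphi(x_t))$. The words and the time of stopping may depend on the past. Then*

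$$\mathbb E\sum_t\mathrm{KL}\big(f(\varphi(x_t))\,\big\|\,P_t\big)\le\rho(r),\qquad\text{where }\rho(r)=T\big(1+\ln T+|Y|\ln(r+1)\big).$$

Here $\mathrm{KL}$ is the Kullback–Leibler divergence with natural logarithms. The proof is in Appendix B.

## 4. Results

### 4.1. Setup

All upper bounds use the number $T=2^{\tilde O(\sqrt N)}$ of Theorem 11. For the lower bounds, let $\Sigma=\{0,1\}$ and consider two kinds of target.

For $z\in\{0,1\}^d$, let $L_z=\{0,1\}^d\setminus\{z\}$.

For a finite group $G$ and a table $\tau:\{1,\dots,d\}\to G$, extend $\tau$ by the identity to all other non-negative integers. For $w=0^{i_0}10^{i_1}1\cdots10^{i_k}$, put $\pi(w)=\tau(i_1)\cdots\tau(i_{k-1})$. Let $L_\tau$ be the set of words $w$ for which $\pi(w)$ is not the identity.

**Lemma 13** *The language $L_z$ has a syntactic monoid of size at most $(d+2)^2$ and a **DFA** with $2d+1$ states. The language $L_\tau$ has a syntactic monoid of size at most $(|G|+1)(d+2)^2$ and a **DFA** with $1+|G|(d+2)$ states.*

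**Proof** For $L_z$, all words longer than $d$ are equivalent. So are any two words of equal length that are not interfixes of $z$, and $z$ has at most $1+d(d+1)/2$ interfixes. A **DFA** stores the position and whether the input has deviated from $z$, and sends $z$ and all overlong words to a sink.

For $L_\tau$, truncate run lengths at $d+1$. The class of a word without a 1 is determined by its truncated length. The class of any other word is determined by $\pi(w)$ and the truncated lengths of its first and last runs of zeros. A **DFA** waits for the first 1, and then stores the product so far and the truncated length of the current run. ■

### 4.2. Results on labelled data

**Theorem 14 (Subexponential Learning)** *Under every distribution on $\Sigma^{\le m}$, the languages whose syntactic monoid has at most $N$ elements can be learned:*

- *from labelled traces, in time polynomial in $T$, $1/\varepsilon$ and $\log(1/\delta)$;*
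- *from $T$ statistical queries of tolerance $\varepsilon/(2T)$, in time polynomial in $T$ and $1/\varepsilon$;*
- *from noisy traces, in time polynomial in $T$, $1/\varepsilon$, $1/\delta$ and $1/(1-2\eta)$.*

**Proof**

- Combine Lemma 6 with Theorem 11.

- Query $D(F\cap L)$ for each member $F$. In Algorithm 1, delete $F$ if the answer exceeds $\varepsilon/(2T)$. Members disjoint from $L$ survive, and every survivor has $D(F\cap L)\le\varepsilon/T$. Conclude as in Lemma 6.

- Run Algorithm 2 on $r$ noisy examples. Keep its state before a uniformly chosen round, and classify a word by the more probable label under the prediction $P$ from that state. If $x$ is misclassified, then $P$ is at total variation distance at least $1/2-\eta$ from the distribution of the noisy label of $x$. By Pinsker's inequality, the divergence is then at least $(1-2\eta)^2/2$. By Lemma 12, the expected error is at most $2\rho(r)/(r(1-2\eta)^2)$. A value of $r$ within the stated bound makes this at most $\varepsilon\delta$, and Markov's inequality finishes the proof. ■

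**Theorem 15 (The Exponent is Optimal)** *Let $\varepsilon=\delta=1/4$ and $0<\gamma<1/2$.*

- *Already for $m=N$, every statistical query learner needs $2^{\Omega(\sqrt N)}$ queries or tolerance $2^{-\Omega(\sqrt N)}$.*
- *Suppose that some learner with noise rate $\eta$ runs in time $2^{O(N^{1/2-\gamma})}$ for $m=N$. Then parities of $d$ bits can be learned with noise rate $\eta$ in time $2^{O(d^{1-2\gamma})}$.*
- *Suppose that for every constant $c$, some learner for labelled traces runs in time $2^{O(N^{1/2-\gamma})}$ for $m=N^c$. Let $f(\kappa,x)$ be given by a Boolean formula of size polynomial in $d$, where $\kappa\in\{0,1\}^d$ is an unknown key. Then $f(\kappa,\cdot)$ can be learned from random examples in time $2^{O(d^{1-2\gamma})}$.*

The second conclusion would go far beyond the $2^{O(d/\log d)}$ algorithm of Blum et al. (2003). The third would rule out weak pseudorandom functions with polynomial-size formulas and security $2^{d^{1-o(1)}}$. Boneh et al. (2018) conjecture that such functions exist.

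**Proof** For $\kappa\in\{0,1\}^d$, take $G=\mathbb Z_2$ and $\tau(i)=\kappa_i$. Encode $x\in\{0,1\}^d$ as the word $1\prod_{i:x_i=1}(0^i1)$. This word lies in $L_\tau$ exactly when $\sum_i\kappa_ix_i$ is odd. Both its length and the size of the monoid are at most $N=3(d+2)^2$. A learner for these languages therefore learns parities in the same model, which proves the second claim. Learning parities under the uniform distribution requires $2^{\Omega(d)}$ statistical queries or tolerance $2^{-\Omega(d)}$ (Blum et al., 1994), which proves the first.

For the third claim we use the theorem of Barrington (1989). It converts the formula into a polynomially long sequence of instructions, each selecting one of two elements $g_0,g_1\in S_5$ according to one input bit. The product of the selected elements is the identity exactly when the formula is false.

Substitute $x$. Every instruction becomes a triple $(i,g_0,g_1)$ selecting $g_{\kappa_i}$, where constant instructions have $i=1$ and $g_0=g_1$. Number the $120^2d$ possible triples, and let $\tau$ send each number to the selected element. Encode the instruction sequence $j_1,\dots,j_k$ as $10^{j_1}1\cdots0^{j_k}1$.

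This word has polynomial length and depends only on $x$, while $\tau$ depends only on $\kappa$. The word lies in $L_\tau$ exactly when $f(\kappa,x)=1$. By Lemma 13, the monoid has size $O(d^2)$, so the assumed learner gives the stated bound. ■

### 4.3. Results on positive data

**Theorem 16 (Positive Traces)** *The languages whose syntactic monoid has at most $N$ elements can be learned from positive traces in time polynomial in $T$, $1/\varepsilon$ and $\log(1/\delta)$. Conversely, for $m\ge\sqrt N$, $\varepsilon=1/2$ and $\delta=1/3$, every learner needs $2^{\Omega(\sqrt N)}$ positive traces, whatever its running time.*

**Proof** The upper bound follows from Lemma 6 and Theorem 11.

For the lower bound, let $d=\lfloor\sqrt N\rfloor-2$. Choose $z\in\{0,1\}^d$ uniformly, and give the learner $r$ uniform traces from $L_z$. A successful hypothesis omits $z$ and contains at least $2^{d-1}$ words of length $d$.

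Now draw the traces from all of $\{0,1\}^d$ instead. This changes the probability of any event by at most $r2^{-d}$. The hypothesis becomes independent of $z$, so it has both properties with probability at most $1/2$. Hence $2/3\le1/2+r2^{-d}$, that is, $r\ge2^d/6$. ■

With positive data one often wants the distribution itself. A probabilistic **DFA** assigns to each state a distribution on $\Sigma\cup\{\#\}$, where $\#$ ends the trace. Its transition monoid consists of the maps on states induced by words. Let $D_m$ be the distribution of its output, including $\#$, cut off after $m$ symbols.

**Theorem 17 (Probabilistic Automata)** *Given traces from any probabilistic **DFA** whose transition monoid has at most $N$ elements, one can compute a distribution $\hat D$ such that $\mathrm{KL}(D_m\|\hat D)\le\varepsilon$ with probability at least $1-\delta$. Computing $\hat D$ and evaluating its probabilities take time polynomial in $T$, $1/\varepsilon$ and $1/\delta$.*

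**Proof** The distribution of the next symbol depends only on the value of the current prefix in the transition monoid. Feed $r$ traces to Algorithm 2, each cut off after $m$ symbols, presenting each prefix with the next symbol as its label. There are at most $rm$ rounds, and Lemma 12 applies.

Keep the state of the algorithm before a uniformly chosen trace. Define $\hat D$ by running the algorithm from that state along a trace and multiplying the probabilities it assigns to the successive symbols. By the chain rule, $\mathrm{KL}(D_m\|\hat D)$ is the expected sum of the divergences during the chosen trace, conditionally on the kept state. Its expectation is thus at most $\rho(rm)/r$. A polynomial value of $r$ makes this at most $\varepsilon\delta$, and Markov's inequality applies. ■

## 5. Discussion

These results quantify the trade-off raised by Dieck and Verwer. Consider targets with at most $n$ states and at most $N$ monoid elements, with $m$ between $N$ and a fixed power of $N$. Algorithm 1 can use either $\mathcal F_{N,m}$ or the $2^{O(n\log n)}$ languages of $n$-state **DFA**s, which include the complement of the target. In the other direction, Lemma 13 lets us take $d=\Theta(\min\{n,\sqrt N\})$ in the lower bounds. For statistical queries and for positive data, the cost of learning is therefore exponential in

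$$\min\{n,\sqrt N\},$$

up to logarithmic factors in the exponent. In the worst case, the monoid gives an advantage precisely when it is less than quadratically larger than the automaton. The size differences that Dieck and Verwer report between their learned models, quadratic to cubic, lie at or beyond this point.

Our algorithms enumerate a large family and are not practical as they stand. Their hypotheses are not monoids, and their sample sizes are comparable to their running times. We do not know whether the same time bound can be reached with polynomially many traces, or with a small monoid as output. We also do not know whether $\log m$ can be removed from the exponent. At present the bound is $2^{o(N)}$ for $\log m\le N^{1/4-\gamma}$ with any fixed $\gamma>0$. Finally, Theorem 17 concerns automata that generate from left to right, and leaves open the two-sided generative model of Dieck and Verwer.

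Lemma 10 may also be useful for heuristics. It guarantees one cheap direction at each cut, while an interfix-graph represents both directions everywhere. A learner that chooses a direction for each interfix might keep the benefit of monoids at a smaller size.

## Appendix A. Encoding a Piece

We prove Lemma 9 using the following theorem of Lev (1992), which relies on the classification of finite simple groups: *every finite group of composite order $g$ has a proper subgroup of order at least $\sqrt g$.* The coordinates used below are those of the classical Schützenberger representation.

**Proof**

*Groups.* We first encode a group $G$ of order $g\le N$, up to isomorphism, in $O(\sqrt g\log^2N)$ bits. If $g$ is 1 or a prime, write down $g$.

Otherwise take a proper subgroup $G'$ of index $d\le\sqrt g$, with left coset representatives $t_1,\dots,t_d$. For $\alpha\in G$, the equations $\alpha t_i=t_{\sigma(i)}\alpha_i$ define a permutation $\sigma$ and elements $\alpha_i\in G'$. This is the standard embedding of $G$ in the wreath product $G'\wr S_d$.

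The group $G$ has a generating set of size at most $\log g$. Its code consists of the code of $G'$, the number $d$, and the images of these generators, each taking $O(d\log N)$ bits. The order at least halves at each step of the recursion, so the lengths sum to $O(\sqrt g\log^2N)$.

The decoder first recovers the multiplication table of $G'$. It then generates the subgroup of the wreath product, numbering elements as they are found. It rejects if any group has more than $N$ elements. This takes polynomial time.

*Automata.* The code of an automaton consists of a group $G$, a number $b'$ with $b'|G|\le N$, and a partial table sending pairs $(i,c)\in\{1,\dots,b'\}\times\Sigma$ to pairs $(\mu,j)\in G\times\{1,\dots,b'\}$. The states are the pairs $(\alpha,i)$. The letter $c$ leads from $(\alpha,i)$ to $(\alpha\mu,j)$. This code has $O(b'\sqrt{|G|}\log^2N)$ bits.

*Slabs.* For a slab $X$, take the trivial group and $b'=|X|$.

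*$\mathcal J$-classes.* Let $J$ have parameters $a,b,g$. By (G1), $A_r(J)$ is the disjoint union of the automata $A_r(R)$ over the $\mathcal R$-classes $R\subseteq J$. Left multiplication commutes with right multiplication, so the bijections in (G3) are isomorphisms of these automata. By (G2), any two such classes contain $\mathcal L$-equivalent elements. The automata are therefore all isomorphic, and it suffices to encode one of them.

Since $\varphi$ is surjective, $A_r(R)$ is strongly connected. An automorphism that fixes one state thus fixes all states, so the automorphism group $G$ acts freely on $R$. By (G3), $\mathcal H$-equivalent states lie in the same orbit. Hence $|G|\ge g$, and there are $b'=bg/|G|$ orbits.

Choose orbit representatives $x_1,\dots,x_{b'}$, and identify $\alpha(x_i)$ with $(\alpha,i)$. If the letter $c$ leads from $x_i$ to $\mu(x_j)$, it leads from $\alpha(x_i)$ to $\alpha\mu(x_j)$. If it is undefined at $x_i$, it is undefined on the whole orbit. So $A_r(R)$ has a code of the form above, and

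$$b'\sqrt{|G|}=\frac{bg}{\sqrt{|G|}}\le b\sqrt g=p_r(J).$$

The statements for $A_l$ follow by duality. ■

If all $\mathcal H$-classes are trivial, as they are for star-free languages, the plain transition table of $A_r(R)$ already meets the bound and Lev's theorem is not needed.

## Appendix B. Prediction from Frequencies

We prove Lemma 12.

**Proof** By universality, some member is awake in every round. Before rounding, an update preserves the total weight of the awake members, by the definition of $P$. Rounding only lowers weights, so no weight ever exceeds $T$. Each weight loses a factor of at most $e$ through rounding over the whole run. Thus, for every member $F$,

$$\sum_{t:\,x_t\in F}\ln\frac{Q_{F,t}(y_t)}{P_t(y_t)}\le1+\ln T.\tag{5}$$

Suppose that $F$ is awake $k\le r$ times and sees the label $y$ exactly $k_y$ times. For every distribution $p$ on $Y$,

$$\prod_{t:\,x_t\in F}Q_{F,t}(y_t)=\binom{k+|Y|-1}{|Y|-1}^{-1}\frac{\prod_yk_y!}{k!}\ \ge\ (r+1)^{-|Y|}\prod_yp(y)^{k_y}.\tag{6}$$

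The inequality holds because the binomial coefficient is at most $(r+1)^{|Y|}$ and a multinomial probability is at most 1.

Now let $F$ be nonempty and $\varphi$-homogeneous, and let $p$ be the common value of $f\circ\varphi$ on $F$. Combining (5) and (6) gives

$$\sum_{t:\,x_t\in F}\ln\frac{p(y_t)}{P_t(y_t)}\le1+\ln T+|Y|\ln(r+1).$$

Conditionally on the past and on $x_t\in F$, the expectation of the term for round $t$ is $\mathrm{KL}(f(\varphi(x_t))\|P_t)$. Take expectations and sum over the at most $T$ homogeneous members. Divergences are non-negative, and by Theorem 11 every round is counted at least once. This gives the bound $\rho(r)$. ■
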